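# Limits of Certified Well-Posedness for Equilibrium Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz-bounded equilibrium networks are certified by two matrix inequalities with a diagonal multiplier, one for well-posedness and one for a Lipschitz bound. This paper shows that, for wide networks, these inequalities mark the limit of certification by polynomials of sublinear degree. Consider any distribution of weights that is invariant under rotations of each layer. If either inequality fails with a margin, then polynomials of degree up to a constant times the width cannot distinguish these networks from networks that lack the certified property. The well-posedness inequality is nevertheless conservative. With Gaussian weights it fails above gain $1/\sqrt2\approx0.707$, whereas well-posedness is lost between gains $0.779$ and $0.858$. For other distributions the gap is arbitrarily large.

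## 1 Introduction

An equilibrium network computes its hidden state by solving an implicit equation, so one must know that this equation has exactly one solution. Winston and Kolter [26] gave a matrix inequality that guarantees this. Revay, Wang and Manchester [21] relaxed it with a diagonal multiplier, and added a second inequality that guarantees a Lipschitz bound.

It is natural to look for a further relaxation. The exact condition for well-posedness is known, and checking it is coNP-complete [4]. However, that hardness result concerns specially constructed matrices. It leaves open whether a better test could certify typical networks well beyond the range of [21].

The main contribution of this paper is an unconditional lower bound for polynomial tests that begins where the conditions of [21] fail with a margin. It holds for every pattern of connections among a fixed number of wide layers. We also prove that it applies to networks that really are well-posed, including Gaussian networks on an explicit interval of gains. For general polynomial-time algorithms the result is conditional: we give a reduction from the planted sparse vector problem.

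## 2 Related work

**Well-Posedness and Lipschitz Certificates.** The exact criterion for well-posedness is the P-matrix property [9, 22, 23], which El Ghaoui et al. [7] applied to implicit networks. The condition of [21] is diagonal stability, whose dual description [2] we use. Related inequalities give Lipschitz bounds for feedforward networks [8] and contraction certificates for recurrent ones [10].

**Random Networks.** The sufficient condition $g<1/\sqrt2$ for Gaussian matrices is also used for large Lotka–Volterra systems [3]. Work on counting equilibria, such as [27], concerns a fixed bias, whereas well-posedness concerns all biases. We know of no earlier proof that the P-matrix threshold lies strictly between the diagonal stability threshold $1/\sqrt2$ and the spectral threshold $1$. Our bounds use Gordon's comparison inequality [11], in the manner of [25]. The failure of all diagonal multipliers parallels a result of Montanari and Sen [20].

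**Hardness of Certification.** The closest work is that of Bandeira, Kunisky and Wein [1], from whom we take the idea of hiding a structured vector in a large top eigenspace. Sparse hidden vectors were used in [6, 18]. The low-degree bound in [1] is for an auxiliary Wishart problem. Ours is for polynomials in the weights themselves, allows arbitrary invariant distributions of nonsymmetric block matrices, and reaches linear degree. We refer to [16] for the low-degree method and to [15] for its use in certification.

## 3 Problem Formulation and Preliminaries

### 3.1 Problem statement

We study the network
$$z=\sigma(Wz+Ux+b_z),\qquad y=W_oz+b_y, \tag{1}$$
where $\sigma$ acts elementwise and all its difference quotients lie in $[0,1]$. We call $W$ *well-posed* if (1) has a unique solution for every such $\sigma$, every input and every bias. Otherwise it is *ill-posed*. The conditions of [21] ask for a positive diagonal $\Lambda$ as follows.

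**Condition 1.** $2\Lambda-\Lambda W-W^T\Lambda\succ0$.

**Condition 2.** $2\Lambda-\Lambda W-W^T\Lambda-\frac1\gamma W_o^TW_o-\frac1\gamma\Lambda UU^T\Lambda\succ0$.

The first implies well-posedness. The second implies that $x\mapsto y$ is $\gamma$-Lipschitz for every bias.

The state $z=(z_1,\dots,z_L)$ consists of $L$ layers of width $n$, with arbitrary connections between them. A distribution of weights is *invariant* if it is preserved by
$$(W,U,W_o)\mapsto(OWO^T,\ OU,\ W_oO^T) \tag{2}$$
for every $O=\operatorname{diag}(O_1,\dots,O_L)$ with $O_l\in O(n)$. An example is independent centered Gaussian weights whose variances, possibly zero, depend only on the layers they connect.

A *polynomial certificate* is a nonnegative polynomial $p(W)$ that is at least $1$ on all ill-posed matrices. Thus $p(W)<1$ proves well-posedness. We say that $p$ *succeeds* on a distribution if $\mathbb E\,p(W)^2\to0$.

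Throughout, $n\to\infty$ with $L$ fixed, and "w.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

### 3.2 Preliminaries

**P-matrices.** Let $W_S$ denote the principal submatrix on an index set $S$. The following is classical; see Appendix A.

**Lemma 1.** *These statements are equivalent:*

1. *$W$ is well-posed.*
2. *With ReLU activation, (1) has a unique solution for every bias.*
3. *All principal minors of $I-W$ are positive.*
4. *No $W_S$ has a real eigenvalue $\ge1$.*
5. *No $z\neq0$ satisfies $z_i(Wz)_i\ge z_i^2$ at every neuron $i$.*

*When they hold, (1) has Lipschitz constant at most $\|W_o\|\|U\|\max_S\|(I-W_S)^{-1}\|$.*

**Failure with a margin.** Define quadratic forms, identified with their symmetric matrices, by
$$Q_l(x,z)=z_l^T(Wz+Ux)_l-\|z_l\|^2\quad(1\le l\le L),\qquad Q_0(x,z)=\gamma^{-2}\|W_oz\|^2-\|x\|^2 .$$
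Write $Q_l(z)=Q_l(0,z)$. If $\Lambda$ equals $\lambda_lI$ on layer $l$, Condition 1 says that $\sum_l\lambda_lQ_l(z)$ is negative definite. By a Schur complement, Condition 2 says the same of $\gamma Q_0+2\sum_l\lambda_lQ_l$.

We say that Condition 1 *fails with margin $\delta$* if $\|W\|\le1/\delta$ and every convex combination of $Q_1(z),\dots,Q_L(z)$ has at least $\delta n$ eigenvalues $\ge\delta$. For Condition 2 we require this of $Q_0(x,z),\dots,Q_L(x,z)$, together with $\|W\|,\|U\|,\|W_o\|/\gamma\le1/\delta$.

## 4 Main Results

The first two theorems are the lower bounds.

**Theorem 1.** *Fix $\delta>0$. Let $W$ have an invariant distribution, and suppose that Condition 1 fails with margin $\delta$ w.h.p. Then w.h.p. no diagonal $\Lambda$ satisfies Condition 1. Moreover, there is a random matrix $\widetilde W$ that is ill-posed w.h.p. and satisfies*
$$\big|\mathbb E\,p(\widetilde W)-\mathbb E\,p(W)\big|\le Cn^{-1/2}\sqrt{\operatorname{Var}p(W)} \tag{3}$$
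*for every square-integrable polynomial $p$ of degree at most $cn$. In particular, every polynomial certificate of this degree has $\mathbb E\,p(W)^2\ge1-o(1)$.*

**Theorem 2.** *Fix $\delta>0$. Let $(W,U,W_o)$ have an invariant distribution, and suppose that Condition 2 fails with margin $\delta$ w.h.p. Then there are random weights $(\widetilde W,\widetilde U,\widetilde W_o)$ that satisfy (3) for polynomials of degree at most $cn$ in all three matrices. W.h.p. there is a bias for which their ReLU network lacks a unique solution or is not $\gamma$-Lipschitz.*

The next two theorems show that Theorem 1 applies to networks that are well-posed.

**Theorem 3.** *Let $L=1$, and let $W$ have independent $N(0,g^2/n)$ entries, with $g>0$ fixed. The following hold w.h.p.*

*(a) Condition 1 holds if $g<1/\sqrt2$, and fails with a margin if $g>1/\sqrt2$.*

*(b) If $g<\big(1+\frac1{2\sqrt\pi}\big)^{-1}=0.7799\ldots$, then $W$ is well-posed and (1) has Lipschitz constant at most $C\|W_o\|\|U\|$.*

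*(c) If $g\ge6/7$, then $W$ is ill-posed.*

**Theorem 4.** *For every $\beta>1$ there is an invariant distribution with $L=1$ such that $W$ is well-posed w.h.p., while $sW$ fails Condition 1 with a margin for every fixed $s>1/\beta$.*

Theorem 1 is proved in Section 4.1 and the others in the appendices. For Gaussian weights they give the following picture.

| Gain | Well-posed | Condition 1 | Successful certificate |
|---|---|---|---|
| $g<1/\sqrt2$ | yes | holds | degree $O(\log n)$ |
| $1/\sqrt2<g\le0.779$ | yes | fails for every $\Lambda$ | none of degree $\le cn$ |
| $g\ge6/7$ | no | fails for every $\Lambda$ | none |

For the first row, take $p=\operatorname{tr}H^{2k}$ with $H=(W+W^T)/2$ and $k=\lceil C\log n\rceil$. Ill-posedness forces $\|H\|\ge1$. Gaussian concentration of $\|H\|$ about $\sqrt2g$ gives $\mathbb Ep^2\to0$.

**Example 1.** The boundary in Theorem 1 is that of the diagonal multiplier of [21], rather than the choice $\Lambda=I$ of [26]. Let $T$ be an irreducible $L\times L$ matrix. Widen it to $W=O(T\otimes I_n)O^T$, with independent Haar $O_l$. If $T$ satisfies Condition 1, so does $W$.

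Suppose instead that $T$ fails even the non-strict inequality. Then no nonzero $\Lambda\succeq0$ satisfies that inequality either. Indeed, $\lambda_k=0$ would force $\lambda_lT_{lk}=0$ for all $l$, contradicting irreducibility. By compactness, $W$ fails Condition 1 with a margin. Hence, apart from templates on the boundary of Condition 1, either Condition 1 certifies $W$ or Theorem 1 applies.

**Remark 1.** The margin hypothesis excludes violations of rank $o(n)$. In particular, Theorem 2 concerns networks with $\Omega(n)$ outputs.

### 4.1 Hiding a Defect in a Rotation

Failure of Condition 1 produces a vector that satisfies the inequality in Lemma 1(5) on average over each layer. We rotate that vector onto a small set of neurons. The resulting subnetwork is close to a network with one neuron per layer, for which the averaged inequality is exact.

Write $\hat\xi_l=\xi_l/\|\xi_l\|$. Given $\xi$ and unit vectors $s_1,\dots,s_L$, let $\widetilde O$ have independent blocks, each uniform on the set
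$$\{O_l\in O(n):\ O_l\hat\xi_l=s_l\}. \tag{4}$$
For $\alpha\in(0,1)$, let $m$ be the largest odd integer at most $\alpha n$.

**Proposition 1.** *Given $L,M,\eta>0$, the following holds for all sufficiently small fixed $\alpha$. Suppose that $\|W\|,\|\xi\|\le M$ and $Q_l(\xi)\ge\eta$ for every layer. Let each $s_l$ be supported on a set $S_l$ of size $m$. Then, with probability at least $1-2e^{-cn}$, some principal submatrix of $\widetilde OW\widetilde O^T$ has a real eigenvalue greater than $1$. This remains true with one additional layer consisting of a single neuron that is not rotated.*

A *random sparse vector* is a uniform unit vector supported on a uniformly chosen set of $m$ coordinates.

**Proposition 2.** *Let $\xi$ be centered Gaussian, and let the covariance of each $\xi_l$ have condition number at most $M$. Let the $s_l$ be random sparse vectors, independent of each other and of $\xi$. If $O$ has independent Haar blocks, then every polynomial $f$ of degree at most $cn$ satisfies*
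$$|\mathbb Ef(\widetilde O)-\mathbb Ef(O)|\le Cn^{-1/2}\sqrt{\operatorname{Var}f(O)} .$$
*Here $c,C$ depend only on $L,M,\alpha$.*

The proofs are in Appendices B and C.

*Proof of Theorem 1.* By invariance, $W$ has the law of $OW^\circ O^T$, where $W^\circ$ is a copy of $W$ and $O$ is Haar and independent of it. Condition on a $W^\circ$ that fails Condition 1 with margin $\delta$, and let $Q_l$ be its forms.

Consider the convex set of matrices $X$ with $0\preceq X\preceq I/(\delta n)$ and $\operatorname{tr}X\le1$. For each convex combination of the $Q_l$, this set contains a normalized spectral projector whose inner product with that combination is at least $\delta$. The minimax theorem therefore gives a single $X$ in the set with
$$\operatorname{tr}(Q_lX)\ge\delta\quad\text{for all }l. \tag{5}$$

Let $Y=O(W^\circ-I)XO^T$. For a neuron $i$ in layer $l$, the entry $Y_{ii}$ has mean $\operatorname{tr}(Q_lX)/n\ge\delta/n$ and is $C/n$-Lipschitz in $O$. By concentration (Appendix A), w.h.p. all $Y_{ii}$ are positive. Then every positive diagonal $\Lambda$ satisfies
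$$\operatorname{tr}\big[(2\Lambda-\Lambda W-W^T\Lambda)\,OXO^T\big]=-2\sum_i\Lambda_{ii}Y_{ii}<0 .$$
This proves the first claim.

Now draw $\xi\sim N(0,X+\epsilon I/n)$, where $\epsilon>0$ is a small constant. The variables $Q_l(\xi)$ and $\|\xi\|^2$ have variance $O(1/n)$. By (5), w.h.p. $\|\xi\|\le2$ and $Q_l(\xi)\ge\delta/2$ for all $l$. Draw random sparse vectors $s_l$ and set $\widetilde W=\widetilde OW^\circ\widetilde O^T$. Proposition 1 and Lemma 1 show that $\widetilde W$ is ill-posed w.h.p.

The covariance of each $\xi_l$ lies between $\epsilon I/n$ and $CI/n$. Proposition 2 applied to $f(O)=p(OW^\circ O^T)$ thus gives (3) conditionally on $W^\circ$. For the exceptional $W^\circ$, set $\widetilde W=OW^\circ O^T$. Averaging gives (3), because $\mathbb E\sqrt{\operatorname{Var}(p\mid W^\circ)}\le\sqrt{\operatorname{Var}p}$.

Finally, a certificate satisfies
$$1-o(1)\le\mathbb Ep(\widetilde W)\le(1+Cn^{-1/2})\big(\mathbb Ep(W)^2\big)^{1/2}.\qquad\square$$

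### 4.2 General Algorithms

The planted sparse vector problem asks us to distinguish a uniform subspace of $\mathbb R^n$ of dimension $r=\lceil\delta n\rceil$ from a uniform subspace containing a random sparse vector. The known efficient methods require much smaller sparsity or dimension than the constant fractions considered here [5, 13, 18].

**Proposition 3.** *For each $g>1/\sqrt2$ there are $\delta,\alpha>0$ with the following property. Suppose an algorithm never accepts an ill-posed matrix, and accepts Gaussian weights of gain $g$ with probability at least $\varepsilon$. Then, using Gaussian sampling and matrix factorizations, it gives a test that accepts uniform subspaces with probability at least $\varepsilon$ and planted subspaces with probability $o(1)$.*

*Proof.* Draw Gaussian weights $W^\circ$, and let $E$ be spanned by the top $r$ eigenvectors of their symmetric part. For small $\delta$, w.h.p. $Q_1(\xi)\ge\delta$ for all unit $\xi\in E$. Given a subspace $V$, choose $O$ uniformly subject to $OE=V$, and run the algorithm on $OW^\circ O^T$.

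If $V$ is uniform, this matrix is Gaussian of gain $g$. If $V$ contains the planted vector $s$, then $\xi=O^Ts$ lies in $E$. Given $W^\circ$ and $s$, the law of $O$ is invariant under left multiplication by the stabilizer of $s$. Given $\xi$ as well, $O$ is therefore uniform on (4), and Proposition 1 applies. $\square$

## 5 Conclusions

For invariant distributions of wide networks, polynomial tests of sublinear degree gain nothing once the conditions of Revay, Wang and Manchester fail with a margin. This holds even though well-posedness can persist to arbitrarily larger gains. Three questions remain open: the exact Gaussian threshold between $0.779$ and $0.858$, the treatment of low-rank violations, and a matching lower bound for the sum-of-squares hierarchy [17].

## Appendix A: Standard Tools

**Proof of Lemma 1.** Statements 3–5 are equivalent by [9]. Statement 2 is equivalent to 3 by [22], since the ReLU equation is a linear complementarity problem with matrix $I-W$. Clearly 1 implies 2.

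Assume 5. For diagonal $D$ with entries in $[0,1]$, any solution of $z=DWz$ satisfies the inequalities in 5, so $I-DW$ is invertible. Increments of $F(z)=z-\sigma(Wz+b)$ have the form $(I-DW)\Delta z$. By compactness, $\|\Delta F\|$ is at least a positive multiple of $\|\Delta z\|$. Thus $F$ is injective with closed range, and it is onto by invariance of domain.

Increments of the solution satisfy $\Delta z=(I-DW)^{-1}DU\Delta x$. By Cramer's rule, $(I-DW)^{-1}D$ is a multi-affine matrix function of $D$ divided by the positive multi-affine function $\det(I-DW)$. It is therefore a convex combination of its values at $0/1$ matrices $D$. These values are the matrices $(I-W_S)^{-1}$ padded with zeros. $\square$

**Concentration** [19, Chapter 5]. If $F$ is a $K$-Lipschitz function, in Frobenius norm, of independent Haar matrices in $SO(n)$, then
$$\Pr(|F-\mathbb EF|>s)\le2e^{-cns^2/K^2}.$$
We use only functions of the images of at most two vectors under each matrix, so the bound also holds for $O(n)$.

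The unit sphere of $\mathbb R^k$ has an $\epsilon$-net of size at most $(3/\epsilon)^k$. The norm of a matrix is at most twice the largest absolute value of its bilinear form on a $1/4$-net.

**Gordon's inequality** [11]. Let the $n\times n$ matrix $A$ and the vectors $h,h'$ have independent $N(0,1/n)$ entries. Let $i,j$ range over compact sets. Let $a(i)$ and $b(i,j)$ be continuous with values in the unit ball, and let $\psi(i,j)$ be continuous. If w.h.p.
$$\min_i\max_j\big[\|a\|h^Tb+\|b\|h'^Ta+\psi\big]\ge c, \tag{6}$$
then w.h.p. $\min_i\max_j[b^TAa+\psi]\ge c/2$. The exact comparison adds $\|a\|\|b\|\zeta$ to the latter expression, with $\zeta\sim N(0,1/n)$, and this term vanishes in the limit.

## Appendix B: Proof of Proposition 1

Constants in this proof do not depend on $\alpha$.

Put $r_l=\|\xi_l\|$. Since $\eta\le Q_l(\xi)\le M^2r_l$, we have $\eta/M^2\le r_l\le M$. Define the small matrix $B$ by $B_{lk}=\hat\xi_l^TW_{lk}\hat\xi_k$. Then
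$$(Br)_l=\theta_lr_l,\qquad\theta_l=1+Q_l(\xi)/r_l^2\in[1+2\eta',C],\qquad\eta'=\frac{\eta}{2M^2}.$$
Let $\tau_l$ be the normalized trace of $W_{ll}$ compressed to $\hat\xi_l^\perp$. Choose $t\in[1,1+\eta']$ at distance at least $\eta'/(2L)$ from every $\tau_l$. Expanding a determinant gives
$$0=\det(\operatorname{diag}\theta-B)=\sum_J\det(tI-B_J)\prod_{l\notin J}(\theta_l-t).$$
All factors $\theta_l-t$ lie in $[\eta',C]$, so the term $J=\emptyset$ is at least $c$. Hence some nonempty $J$ has $\det(tI-B_J)\le-c$.

Let $S=\bigcup_{l\in J}S_l$ and $Z=(\widetilde OW\widetilde O^T)_S$. The map $\widetilde O_l^T$ sends $s_l$ to $\hat\xi_l$, and it is a uniform isometry from $s_l^\perp$ to $\hat\xi_l^\perp$. Therefore $\mathbb EZ$ is orthogonally similar to
$$B_J\oplus\bigoplus_{l\in J}\tau_lI_{m-1}.$$
A single unrotated neuron contributes only a row and a column of $B$. Because $m-1$ is even, $tI-\mathbb EZ$ has negative determinant. Its smallest singular value is at least some constant $c_0>0$.

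For fixed unit vectors $u,u'$, the function $u^TZu'$ is $2M$-Lipschitz in the rotations. Concentration and a net give
$$\Pr(\|Z-\mathbb EZ\|\ge c_0)\le2\cdot12^{2(Lm+1)}e^{-cn}.$$
This is exponentially small when $\alpha$ is small. Outside this event, the segment from $tI-\mathbb EZ$ to $tI-Z$ contains no singular matrix, so $\det(tI-Z)<0$. Thus $Z$ has a real eigenvalue greater than $t\ge1$. $\square$

## Appendix C: Proof of Proposition 2

**Harmonic expansion.** Let $\mathcal H_k$ be the space of traceless symmetric $k$-tensors on $\mathbb R^n$, and let $\Pi_k$ be the orthogonal projection onto it. The $\mathcal H_k$ are exactly the irreducible representations of $O(n)$ that have a nonzero vector fixed by the stabilizer of a unit vector $e$. That vector is unique up to scale [14]. Its normalization is
$$Z_k(e)=\Pi_ke^{\otimes k}/\|\Pi_ke^{\otimes k}\|.$$
Testing against $\operatorname{Re}(e+\mathrm ie')^{\otimes k}$, with $e'\perp e$ a unit vector, gives $\|\Pi_ke^{\otimes k}\|^2\ge2^{-k}$. Also $\dim\mathcal H_k\le(Cn/k)^k$ for $1\le k\le n$.

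The average of an irreducible representation over the set (4) is $Z_k(s_l)Z_k(\hat\xi_l)^T$ if the representation is $\mathcal H_k$, and zero otherwise.

Let $f$ have degree $D\le n$. Then $\mathcal H_k$ does not occur in $f$ for $k>D$. Indeed, a plane rotation acts on $\mathcal H_k$ with a frequency $k$, while its frequencies on translates of $f$ are at most $D$. The Peter–Weyl theorem on $O(n)^L$ and Cauchy–Schwarz now give
$$|\mathbb Ef(\widetilde O)-\mathbb Ef(O)|^2\le\operatorname{Var}f\sum_{\substack{0\le k_l\le D\\ \text{not all }0}}\Big\|\mathbb E\bigotimes_lZ_{k_l}(\hat\xi_l)\Big\|^2\prod_l\Big(\dim\mathcal H_{k_l}\,\|\mathbb EZ_{k_l}(s_l)\|^2\Big). \tag{7}$$
By symmetry of $s_l$, only even $k_l$ contribute.

**The sparse vectors.** Let $k=2j$, let $s$ have support $S$, and let $P_S$ be the coordinate projection. The moments of a uniform unit vector are
$$\mathbb E[s^{\otimes k}\mid S]=\frac{(k-1)!!}{m(m+2)\cdots(m+k-2)}\operatorname{Sym}(P_S^{\otimes j}).$$
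The coefficient is at most $(k/m)^j$. Since $\Pi_k$ annihilates every tensor with an identity factor, we may replace $P_S$ by $\operatorname{diag}(a)$, where $a_i=\mathbf 1_{i\in S}-m/n$.

The symmetrized tensor then represents the polynomial $(\sum_ia_iy_i^2)^j$. The tensor representing $\sum_\mu c_\mu y^\mu$ has squared norm $\sum_\mu c_\mu^2\,\mu!/k!$. Hence
$$\big\|\mathbb E\operatorname{Sym}(\operatorname{diag}(a)^{\otimes j})\big\|^2=\frac{j!^2}{k!}\sum_{|\nu|=j}(\mathbb Ea^\nu)^2\prod_i\binom{2\nu_i}{\nu_i}\le4^j\sum_{|\nu|=j}(\mathbb Ea^\nu)^2 .$$
This vanishes for $j=1$.

Let $S',a'$ be independent copies of $S,a$. For $0<t\le1/2$,
$$\sum_\nu t^{|\nu|}(\mathbb Ea^\nu)^2=\mathbb E\prod_i\frac1{1-ta_ia_i'}\le e^{t^2n}\,\mathbb Ee^{t(|S\cap S'|-m^2/n)}\le e^{2t^2n}.$$
Here we used $-\log(1-u)\le u+u^2$ for $|u|\le1/2$, and Hoeffding's bound for sampling without replacement [12]. Taking $t=\frac12\sqrt{j/n}$ gives $\sum_{|\nu|=j}(\mathbb Ea^\nu)^2\le(Cn/k)^{k/4}$. Combining these estimates,
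$$\mathbb EZ_2(s)=0,\qquad\|\mathbb EZ_k(s)\|^2\le(Ck/n)^{3k/4}. \tag{8}$$

**The Gaussian vector.** Write $\hat\xi_l=\Sigma^{1/2}\omega/\|\Sigma^{1/2}\omega\|$, where $\Sigma$ is the covariance of $\xi_l$ and $\omega$ is uniform on the sphere. This shows that $\mathbb E|e^T\hat\xi_l|^k\le(Mk/n)^{k/2}$ for unit $e$ and even $k$. With an independent copy $\xi'$, Hölder's inequality gives
$$\Big\|\mathbb E\bigotimes_lZ_{k_l}(\hat\xi_l)\Big\|^2\le\mathbb E\prod_l\big(2\hat\xi_l^T\hat\xi_l'\big)^{k_l}\le\prod_l(Ck_l/n)^{k_l/2}. \tag{9}$$

By (8), (9) and the dimension bound, the sum in (7) is at most
$$\Big(1+\sum_{k=4}^D(Ck/n)^{k/4}\Big)^L-1 .$$
If $CD/n\le1/16$, the $k$th term is at most $(Ck/n)2^{4-k}$. The whole expression is then $O(1/n)$. $\square$

## Appendix D: Proof of Theorem 2

Follow the construction for Theorem 1, using the forms $Q_0,\dots,Q_L$ on $(x,z)$ and adding $\epsilon I/n$ only on the hidden coordinates. This yields a Gaussian vector $(x,\xi)$ that w.h.p. has norm at most $2$ and satisfies $Q_l(x,\xi)\ge\delta/2$ for $0\le l\le L$. Apply (2) with $\widetilde O$. Proposition 2 gives (3) as before.

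Write $x=ru$ with $\|u\|=1$ and $r\ge0$. Increase $r$ by a small constant, so that $r\ge c$ and all the forms remain at least $\delta/4$. Put $e=W_o\xi/\|W_o\xi\|$, and feed the output back to the input through one new neuron:
$$W^+=\begin{bmatrix}0&e^TW_o/\gamma\\Uu&W\end{bmatrix}.$$
At the vector $(r,\xi)$, the forms of the old layers equal $Q_l(ru,\xi)$. The form of the new neuron is
$$r\big(\|W_o\xi\|/\gamma-r\big)=\frac{r\,Q_0(ru,\xi)}{\|W_o\xi\|/\gamma+r}\ge c.$$

By Proposition 1, the rotated matrix $\widetilde W^+$ w.h.p. has a principal submatrix with a real eigenvalue greater than $1$. Expanding its characteristic polynomial about $1$ shows that $I-\widetilde W^+$ has a negative principal minor.

If $\widetilde W$ is ill-posed, Lemma 1 finishes the proof. Otherwise this minor contains the new neuron, together with a set $S$ of old ones. Its Schur complement gives
$$e^T\widetilde W_{o,S}(I-\widetilde W_S)^{-1}\widetilde U_Su>\gamma,$$
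where $\widetilde W_{o,S}$ and $\widetilde U_S$ keep the columns and rows in $S$, respectively.

Let $v$ equal $1$ on $S$ and $-1$ elsewhere, and choose $b_z=v-\widetilde W\operatorname{ReLU}(v)$. The Jacobian of the network at zero input is then $\widetilde W_{o,S}(I-\widetilde W_S)^{-1}\widetilde U_S$, whose norm exceeds $\gamma$. $\square$

## Appendix E: Proof of Theorem 3

Write $W=gA$ and $A=H+K$, where $H$ is symmetric and $K$ is skew-symmetric. These two parts are independent. We use the standard facts that $\|A\|\to2$, and that the spectrum of $H$, including its extreme eigenvalues, converges to the semicircle on $[-\sqrt2,\sqrt2]$.

**Part (a).** This follows from the facts above, since $Q_1=gH-I$.

**Part (b).** Put $\rho=\pi^{-1/2}$, $\kappa=1+\rho$ and $t_0=1/g$, so that $t_0>1+\rho/2$.

In Gordon's inequality, minimize over nonempty sets $S$, unit vectors $z$ supported on $S$, and $t\in[t_0,t_0+3]$. Maximize over $\|u\|\le1$. Take $a=z$, $b=P_Su$ and $\psi=-tb^Tz$. The maximum of $b^TAa+\psi$ is $\|(A_S-tI)z\|$. The inner maximum in (6) is at least $\|P_Sh-tz\|-|\beta|$, where $\beta=h'^Tz$.

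Write $(t,\beta)=R(\cos\phi,\sin\phi)$ and $w=h\cos\phi+h'\sin\phi$. Using $2Rw^Tz\le R^2/\kappa+\kappa\|P_Sw\|^2$, we obtain
$$\|P_Sh-tz\|^2-\beta^2=\|P_Sh\|^2+R^2-2Rw^Tz\ \ge\ \frac\rho\kappa R^2-\sum_i(\kappa w_i^2-h_i^2)_+ . \tag{10}$$

By the law of large numbers, the last sum converges uniformly in $\phi$ to $\mathbb E(\mu G_1^2-\nu G_2^2)_+$. Here $G_1,G_2$ are independent standard normal variables, and $\mu,-\nu$ are the eigenvalues of the form $\kappa w^2-h^2$. Its trace and determinant give $\mu-\nu=\rho$ and $\mu\nu=\kappa\sin^2\phi$. Integration in polar coordinates yields
$$\mathbb E(\mu G_1^2-\nu G_2^2)_+=\rho\Big(1+\frac{v-\arctan v}\pi\Big),\qquad v=\frac{2\sqrt{\mu\nu}}\rho .$$
Since $v^2/(1+v^2)\le v/2$, we have $v-\arctan v\le v^2/4$. The expectation is therefore at most $\rho(1+\kappa\sin^2\phi)$.

The numbers $\kappa\cos^2\phi$ and $1+\kappa\sin^2\phi$ sum to $2+\rho$, so their product is at most $(1+\rho/2)^2$. Hence (10) is at least
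$$\frac{\rho}{\kappa\cos^2\phi}\Big[t^2-\kappa\cos^2\phi\,(1+\kappa\sin^2\phi)\Big]-o(1)\ \ge\ \frac\rho\kappa\Big[t_0^2-(1+\rho/2)^2\Big]-o(1).$$

As $|\beta|\le2$ w.h.p., this establishes (6). Thus w.h.p. $\sigma_{\min}(tI-A_S)\ge c$ for all $S$ and all $t\in[t_0,t_0+3]$. Larger eigenvalues are excluded by $\|A\|<3$. Lemma 1 gives both conclusions.

**Part (c).** We construct a principal submatrix with an outlying eigenvalue, of the kind studied in [24].

Let $e$ be a top unit eigenvector of $H$, with a random sign, and let $\Pi=I-ee^T$. Given $e$, the vector $Ke$ has law $N(0,\Pi/2n)$ and is independent of $\Pi K\Pi$. Put $f=Ke/\|Ke\|$. Then $(e,f)$ is a uniform orthonormal pair.

Given $e$, the remaining eigenvectors of $H$ form a Haar basis of $e^\perp$. Replace their ordered eigenvalues by those of an independent $(n-1)\times(n-1)$ matrix with the same entry distribution as $H$. By convergence of the spectrum, this changes $H$ by $o(1)$ in norm. We can therefore write, in operator norm,
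$$A=F+\Pi A'\Pi+o(1),\qquad F=\sqrt2\,ee^T+\tfrac1{\sqrt2}(fe^T-ef^T),$$
where $A'$ is a copy of $A$ independent of $(e,f)$.

Let $S=\{i:|f_i|\le\sqrt3\,|e_i|\}$. By the law of large numbers, the Gram matrix of $P_Se,P_Sf$ converges to $\operatorname{diag}(q_+,q_-)$, where $q_\pm=\frac23\pm\frac{\sqrt3}{2\pi}$. At $t=7/6$,
$$t^{2-|S|}\det(tI-F_S)\ \to\ t^2-\sqrt2\,q_+t+\tfrac12q_+q_-=-0.0094\ldots<0 .$$
Consequently $(tI-F_S)^{-1}=I/t+E$, where $E$ has rank at most two and w.h.p. bounded norm.

Condition on such a pair $(e,f)$, and let $B$ consist of the columns of $\Pi$ indexed by $S$. We claim that w.h.p.
$$\sigma_{\min}(tI-F_S-\theta B^TA'B)\ge c\quad\text{for all }\theta\in[0,1]. \tag{11}$$
Apply Gordon's inequality, minimizing over $\theta$ and unit $z$ and maximizing over $\|u\|\le1$. Take $a=-\theta Bz$, $b=Bu$ and $\psi=u^T(tI-F_S)z$. The inner maximum in (6) is at least $\|d\|-|h'^TBz|$, where
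$$d=(tI-F_S)z+\omega B^Th,\qquad\omega=\theta\|Bz\|\in[0,1].$$

The quantities $EB^Th$, $E^TB^Th'$ and $h'^TBB^Th$ tend to zero, while $\|h\|,\|h'\|\to1$. Solving for $z$ thus gives, uniformly,
$$z=(I/t+E)d-\omega B^Th/t+o(1).$$
It follows that
$$1\le C\|d\|+1/t+o(1),\qquad|h'^TBz|\le\|d\|/t+o(1).$$
The inner maximum is therefore at least $(1-1/t)^2/C-o(1)$, which proves (11).

The determinant keeps its sign along the path in (11), and also under the $o(1)$ perturbation. So $\det(tI-A_S)<0$ w.h.p., and $W_S$ has a real eigenvalue greater than $7g/6\ge1$. $\square$

## Appendix F: Proof of Theorem 4

Let $V$ be a uniform $n\times2r$ matrix with orthonormal columns, where $r=\lfloor\epsilon n\rfloor$. Let $J$ be a fixed $2r\times2r$ matrix that is orthogonal and skew-symmetric. Put
$$W=V(\beta I+MJ)V^T,$$
with constants $M,\epsilon$ chosen below. This distribution is invariant. The symmetric part of $sW$ has eigenvalue $s\beta$ with multiplicity $2r$, which gives the claim about Condition 1.

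Suppose that $W$ is ill-posed, and take $z$ violating Lemma 1(5). Put $u=V^Tz$ and $v=Wz=V(\beta u+MJu)$. Then $z_iv_i\ge z_i^2$ for all $i$, so
$$\|z\|^2\le\sum_i|z_iv_i|=z^Tv=\beta\|u\|^2 .$$
Thus $u\ne0$, and we scale so that $\|u\|=1$. For any unit $u$ define
$$\Phi(u)=\Big\|\Big(|Vu|-\tfrac1{2\beta}\big|V(\beta u+MJu)\big|\Big)_+\Big\|,$$
with the inner operations taken elementwise. Then
$$1=z^TVu\le\frac1{2\beta}\sum_i|z_iv_i|+\|z\|\,\Phi(u)\le\frac12+\sqrt\beta\,\Phi(u).$$
It therefore suffices to show that $\sup_u\Phi(u)<1/(2\sqrt\beta)$ w.h.p.

For fixed $u$, the pair $(Vu,VJu)$ is a uniform orthonormal pair. By homogeneity,
$$\mathbb E\,\Phi(u)^2=\mathbb E\Big(|G_1|-\tfrac1{2\beta}|\beta G_1+MG_2|\Big)_+^2 .$$
This tends to zero as $M\to\infty$, by dominated convergence. Fix $M$ so that $\mathbb E\Phi(u)\le1/(8\sqrt\beta)$.

The function $\Phi$ is Lipschitz in both $V$ and $u$, with a constant depending only on $\beta$ and $M$. Concentration and a sufficiently fine net give
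$$\Pr\Big(\sup_u\Phi(u)>\frac3{8\sqrt\beta}\Big)\le2C^{2r}e^{-cn},$$
where $c,C$ do not depend on $\epsilon$. This tends to zero when $\epsilon$ is small. $\square$
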